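\documentclass[10pt,a4paper]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\clk}{\mathsf{C}}

\title{Optimal value-at-risk in Markov decision processes\\ with unknown transition probabilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

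\begin{document}
\maketitle

\begin{abstract}
A controller who does not know the transition probabilities cannot tell whether a high running reward is due to luck or to a high mean. We determine exactly what this costs on the central-limit scale. For almost every member of an analytic family of finite Markov decision processes, the best value-at-risk that a learner can attain is the value of a control problem for one Brownian motion, observed with a delay given by the Cram\'er--Rao bound for the optimal gain. Learning therefore costs order $\sqrt T$ whenever the gain is unknown and the gain-optimal policies differ in variance. We characterize when the delay removes the whole advantage of history-dependent policies at small risk levels, so that estimating the best stationary policy is optimal among all learners. We also show that a distortion risk measure can always be learned at cost $o(\sqrt T)$ if and only if its distortion is concave or convex.
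\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), a risk-aware controller cares about the distribution of the cumulative reward $S_T$, for instance through its value-at-risk. Such objectives are hard to optimize exactly, and their optimal policies depend on the reward collected so far \citep{xu2011}.

\citet{yu2015} proposed a tractable approach for long horizons. They evaluate each stationary policy with a central limit theorem, substitute an estimate when the transition kernel is unknown, and search for a local optimum among stationary policies. This leaves open the question behind the method: what is the smallest risk that \emph{any} policy can attain without knowing the kernel, and does an estimated stationary policy attain it?

In this work, we answer that question on the scale of the central limit theorem. The best value-at-risk has the form $-Tg-q\sqrt T+o(\sqrt T)$, where $g$ is the optimal gain, and the problem is to find $q$. On this scale, the attitude to risk affects decisions only if several policies attain the gain $g$ with different variances. Such ties are exceptional among all kernels, but they are built into models that offer a hedge, an insurance or a bet at a fair price. With a known kernel, the controller uses them by taking a high variance when behind target and a low variance when ahead. With an unknown kernel, the target $Tg+q\sqrt T$ is itself uncertain to order $\sqrt T$, and it must be estimated from the same rewards that are compared with it.

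Our first contribution is the exact value of $q$ for a learner (Theorem \ref{thm_main}). The centered reward behaves as a Brownian motion run on the clock of accumulated variance. We show that a learner sees this motion only up to a second, slower clock, and that the lag between the two is a Cram\'er--Rao bound. No learner does better than the resulting control problem allows, and one learner attains its value. The loss relative to a known kernel is of order $\sqrt T$ exactly when the gain varies with the parameter and the tied variances differ (Corollary \ref{col_gap}).

Our second contribution identifies when the stationary approach is optimal (Theorem \ref{thm_stationary}). In a tabular model with a unique gain-optimal policy of least variance, no learner improves on that policy at small risk levels. As an illustration, take two arms with the same unknown mean and standard deviations $1$ and $5$, at risk level $5\%$. Knowing the model gives $q\approx-1.04$. The best learner gets $q\approx-1.64$, exactly what the safer arm gives alone.

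Our third contribution is a classification of risk measures (Theorem \ref{thm_distortion}). A distortion risk measure can be learned at cost $o(\sqrt T)$ in every model if and only if its distortion is concave or convex. This includes the conditional value-at-risk, and excludes the value-at-risk at every level.

\subsection{Distinction from related works}

For known models, switching between the extreme variances is classical. The diffusion problem was solved by \citet{mcnamara1983}, its value is a $G$-normal tail probability \citep{peng2020}, and \citet{chen2023} proved related limit theorems for bandits whose arms have a known common mean. Theorem \ref{thm_known} transfers this solution to MDPs and serves only as our benchmark. The selection of a gain-optimal policy of least variance, and central limit theorems under estimated stationary controls, go back to \citet{mandl1971,mandl1974}; see \citet{sayedana2024} for recent concentration results.

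For unknown models, the optimal expected regret is logarithmic \citep{burnetas1997,boone2025}, and \citet{fan2021} studied the tail of the regret in bandits. Most work on risk-aware learning measures the risk of single rewards \citep{sani2012,vakili2018}, or of single episodes that are repeated many times \citep{wang2023,alipour2026}. We measure the risk of the learner's own total reward along one trajectory. \citet{vakili2015} considered this criterion for bandits and analyzed particular policies. To our knowledge, its optimal value on the central-limit scale has not been determined before, even for two arms with an unknown common mean.

Our proofs use several ideas from statistics. The lower bound follows the local Bayesian route to the H\'ajek--Le Cam convolution theorem \citep[Chapters 6--8]{vaart1998}. \citet{hu2006} applied the Cram\'er--Rao bound to a controlled quantity, the allocation proportion of a clinical trial. \citet{hirano2023} and \citet{adusumilli2025} developed Gaussian limits of adaptive experiments. The signal used by our learner is a form of the recursive residuals of \citet{brown1975} and \citet{khmaladze1981}. What is new here is the reduction to a delayed Brownian motion, and its consequences.

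Section 2 states the problem. Section 3 finds the optimal risk, for a known kernel in Section 3.1 and for an unknown kernel in Section 3.2. Section 4 determines when a learner can improve on stationary policies, and Section 5 concludes.

\section{Problem formulation}

We consider a finite state set $\mathcal X$, a finite action set $\mathcal A$, a known reward $r:\mathcal X\times\mathcal A\to\mathbb R$, a fixed initial state and a horizon $T$. The set $\Pi$ consists of all randomized history-dependent policies, and $S_T=\sum_{t<T}r(x_t,a_t)$. For $\lambda\in(0,1)$, let
\[
q_\lambda(S)=\inf\{y:\PP(S\le y)>\lambda\},\qquad \VaR_\lambda(S)=-q_\lambda(S).
\]
Note that $q_\lambda(S)\ge y$ if and only if $\PP(S<y)\le\lambda$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_\lambda=\Phi^{-1}(\lambda)$.

\begin{assumption}\label{asu_family}
The kernel is $P_\theta$ for an unknown $\theta$ in an open set $\Theta\subset\mathbb R^d$. The map $\theta\mapsto P_\theta$ is real analytic and a homeomorphism onto its image. The support of $P_\theta$ does not depend on $\theta$, and the MDP is communicating.
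\end{assumption}

A \emph{learner} is a sequence of policies $\pi_T\in\Pi$ that may depend on the family, but not on $\theta$. It has no simulator and no earlier data. Its \emph{regret} for a risk measure $\rho$ is
\[
\mathcal R_T(\theta)=\rho(S_T^{\pi_T})-\inf_{\pi\in\Pi}\rho(S_T^{\pi}),
\]
where both terms are computed under $P_\theta$.

We recall some facts on average rewards \citep[Chapters 8 and 9]{puterman1994}, omitting $\theta$ when it is fixed. A \emph{class} $J$ is the set of state-action pairs in a recurrent class of a deterministic stationary policy. It has a stationary distribution $\mu_J$ and a gain $g_J=\langle\mu_J,r\rangle$. The stationary state-action distributions are the convex combinations of the $\mu_J$. The policy $\pi_J$ acts uniformly at random until it reaches a state of $J$, and then follows $J$. Let $g=\max_Jg_J$. There is a function $h$ such that
\[
\Delta(x,a)\triangleq g+h(x)-r(x,a)-Ph(x,a)\ge0,\qquad \min_a\Delta(x,a)=0 .
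\]
Let $\cO$ be the convex hull of the $\mu_J$ with $g_J=g$, and let $K$ be the union of these optimal classes. A stationary distribution $\mu$ lies in $\cO$ if and only if $\langle\mu,\Delta\rangle=0$. We study
\[
Z_T=\frac{S_T-Tg}{\sqrt T},
\]
always centered with the gain of the kernel that generates the trajectory.

For a nonnegative vector $m$ indexed by state-action pairs, define
\[
\sigma^2(m)=\sum_{x,a}m(x,a)\Var_{x,a}\big(h(x')\big),
\]
where $x'$ has law $P(\cdot|x,a)$. For an optimal class, $\sigma^2(\mu_J)$ is the asymptotic variance of the reward under $\pi_J$. Let $\smin^2$ and $\smax^2$ be the minimum and maximum of $\sigma^2$ on $\cO$.

We call $\theta$ \emph{generic} if the set of optimal classes, and the rank of the derivative of $\theta\mapsto(P_\theta(\cdot|x,a))_{(x,a)\in K}$, are constant near $\theta$. The generic parameters form an open set of full Lebesgue measure. Indeed, the differences $g_J-g_{J'}$ and the relevant minors are analytic, so on each component of $\Theta$ they vanish either identically or on a closed null set.

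\begin{assumption}\label{asu_variance}
At every generic $\theta$ we have $\smin>0$.
\end{assumption}

We write $\kappa=\smax/\smin$. Both assumptions are in force except in statements made for every communicating kernel. Complete proofs are in the appendix.

\section{Risk evaluation}

In this section, we express the optimal value-at-risk through a control problem for Brownian motion. The known and unknown cases differ only in what the controller observes.

An \emph{allocation} is a random path $(m_t)_{0\le t\le1}$ with $m_0=0$ and $m_t-m_s\in(t-s)\cO$ for $s<t$. It represents the visit counts up to time $tT$, divided by $T$. A \emph{clock} is a continuous function $\clk(m)$, nondecreasing in each coordinate, with $0\le\clk\le\sigma^2$. A \emph{design with clock $\clk$} consists of a right-continuous filtration $(\cG_s)$, a standard $(\cG_s)$-Brownian motion $B$, and an allocation such that, for every $t$,
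\begin{equation}\label{eq_design}
\clk(m_t)\text{ is a stopping time and }m_t\text{ is }\cG_{\clk(m_t)}\text{-measurable.}
\end{equation}
Its \emph{outcome} is $Z=B(\sigma^2(m_1))$. Thus the centered reward at time $t$ is $B(\sigma^2(m_t))$, while decisions may use $B$ only up to $\clk(m_t)$.

A continuous martingale $X$ on $[0,1]$ has \emph{rate} in an interval if $X_0=0$ and $d\langle X\rangle_t=v_t\,dt$ with $v_t$ in that interval.

\subsection{The transition kernel is known}

A controller who knows the kernel has the clock $\sigma^2$. The relevant distribution function is that of \citet{mcnamara1983}:
\[
\Psi^\circ(y)=\begin{cases}\dfrac{2}{1+\kappa}\,\Phi(y/\smin),&y\le0,\\[2mm] 1-\dfrac{2\kappa}{1+\kappa}\,\Phi(-y/\smax),&y\ge0.\end{cases}
\]
Let $q^\circ_\lambda$ be its $\lambda$-quantile.

\begin{theorem}\label{thm_known}
At every generic $\theta$, $\inf_{\pi\in\Pi}\VaR_\lambda(S_T^\pi)=-Tg-q^\circ_\lambda\sqrt T+o(\sqrt T)$.
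\end{theorem}

For $\lambda\le1/(1+\kappa)$ we have $q_\lambda^\circ=\smin\Phi^{-1}(\lambda(1+\kappa)/2)$. This exceeds the stationary value $\smin z_\lambda$ whenever $\kappa>1$.

\subsection{The transition kernel has to be learned}

Fix a generic $\theta$, and let $\dot\ell=\nabla_\theta\log P_\theta(x'|x,a)$ be the score. Define
\[
I(m)=\sum_{x,a}m(x,a)\Cov_{x,a}(\dot\ell),\qquad b(m)=\sum_{x,a}m(x,a)\Cov_{x,a}(\dot\ell,h(x')).
\]
For an optimal class $J$, differentiating its Poisson equation and integrating against $\mu_J$ gives $\nabla g_J=b(\mu_J)$. Hence $b(\mu)=\nabla g$ for all $\mu\in\cO$. The \emph{learner's clock} is the variance left after regressing the reward noise on the score:
\begin{equation}\label{eq_clock}
\Lambda(m)=\min_{k\in\mathbb R^d}\sum_{x,a}m(x,a)\Var_{x,a}\big(h(x')-k^\top\dot\ell\big).
\end{equation}
The \emph{delay} is $V(m)=\sigma^2(m)-\Lambda(m)=b(m)^\top I(m)^+b(m)$, where $I^+$ is the pseudoinverse. For $\mu\in\cO$,
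\[
V(\mu)=\nabla g^\top I(\mu)^+\nabla g
\]
is the Cram\'er--Rao bound for estimating $g$ from observations with frequencies $\mu$. Put $\tau^2=\min_\cO V$ and
\begin{equation}\label{eq_value}
\Psi^*(y)=\inf\{\PP(Z\le y):Z\text{ is the outcome of a design with clock }\Lambda\}.
\end{equation}

\begin{lemma}\label{lem_outcome}
The function $\Lambda$ is a clock, and $\tau>0$ if and only if $\nabla g\ne0$. Moreover:
\begin{enumerate}
\item[(a)] Designs with clock $\sigma^2$ have the same outcome laws as the terminal values of martingales with rate in $[\smin^2,\smax^2]$. The infimum of $\PP(Z\le y)$ over them is $\Psi^\circ(y)$.
\item[(b)] Every outcome with clock $\Lambda$ has the law of $G_1+\tau\xi$, where $G$ is a martingale with rate in $[\smin^2-\tau^2,\smax^2-\tau^2]$ and $\xi$ is an independent standard normal variable.
\item[(c)] $\Psi^*$ is a continuous, strictly increasing distribution function.
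\end{enumerate}
\end{lemma}

Let $q_\lambda^*(\theta)$ be the $\lambda$-quantile of $\Psi^*$. The following is our main result.

\begin{theorem}\label{thm_main}
Fix $\lambda\in(0,1)$. Every learner satisfies, for almost every $\theta$,
\begin{equation}\label{eq_converse}
\limsup_{T\to\infty}\frac{\VaR_\lambda(S_T)+Tg(\theta)}{\sqrt T}\ge-q^*_\lambda(\theta).
\end{equation}
There is a learner that satisfies, for almost every $\theta$,
\begin{equation}\label{eq_direct}
\VaR_\lambda(S_T)=-Tg(\theta)-q^*_\lambda(\theta)\sqrt T+o(\sqrt T).
\end{equation}
\end{theorem}

No regularity is required of the learner in \eqref{eq_converse}. An exceptional set is unavoidable, since a learner may simply guess one value of $\theta$.

\begin{proof}[Outline of the proof]
The lower bound comes from averaging over parameters at distance of order $T^{-1/2}$.

\begin{lemma}\label{lem_limit}
\begin{enumerate}
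\item[(a)] For any communicating kernel and any policies $\pi_T$, every sequence of horizons has a subsequence along which $\liminf\PP(Z_T<y)\ge\PP(Z<y)$ for all $y$, where $Z$ is an outcome with clock $\sigma^2$.
\item[(b)] For generic $\theta$ and $\delta>0$, there is a nondegenerate Gaussian law $\nu$ on $\mathbb R^d$ with the following property. For every learner, there are a sequence of horizons and an outcome $Z$ with clock $\Lambda$ such that, along this sequence and for all $y$,
\[
\liminf\int\PP_{\theta+\vartheta/\sqrt T}(Z_T<y)\,\nu(d\vartheta)\ge\PP(Z\le y-\delta)-\delta .
\]
\end{enumerate}
\end{lemma}

The integral is restricted to $\theta+\vartheta/\sqrt T\in\Theta$. Lebesgue's density theorem turns part (b) into \eqref{eq_converse}.

For the upper bound, let $J_1,\dots,J_{n_0}$ be the optimal classes. A \emph{batch rule} cuts $[0,1]$ at the times $j/n$, $n_0\le j<n$. In each batch, $m$ grows at a constant rate $\mu(\alpha)=\sum_i\alpha_i\mu_{J_i}$, where $\alpha$ is a probability vector. The first batch uses equal weights. At time $j/n$, the next weights are drawn from a law that depends on the earlier weights and on a real signal $Y_j$, continuously in total variation. With $Y_j=B(\clk(m_{j/n}))$, a batch rule is a design with clock $\clk$.

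\begin{lemma}\label{lem_batch}
For every clock and bounded Lipschitz $f$, the infimum of $\E f(Z)$ over designs equals the infimum over batch rules.
\end{lemma}

A learner can produce the signal by subtracting the estimated gain from its running reward, as in Algorithm \ref{algo_learner}.

\begin{lemma}\label{lem_run}
Every generic $\theta$ has arbitrarily small open neighborhoods $U$, with boundary of measure zero, such that the following holds for every batch rule and $\theta'\in U$. Under $P_{\theta'}$, Algorithm \ref{algo_learner} run with $U$ and this rule makes $Z_T$ converge in law to the outcome of the rule with the clock $\Lambda$ of $\theta'$. The limit law is weakly continuous in $\theta'$. If $\hat g$ is replaced by the true gain, the same holds with clock $\sigma^2$.
\end{lemma}

Countably many neighborhoods and rules suffice for all generic parameters. Letting the list grow slowly with $T$ gives \eqref{eq_direct}.
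\end{proof}

\begin{algorithm}[H]
\caption{Learning for the $T$-step value-at-risk}\label{algo_learner}
\begin{algorithmic}[1]
\State \textbf{Input:} Horizon $T$ and a finite list of triples (neighborhood $U$, level $y$, batch rule).
\State Act uniformly at random for $\lceil T^{1/3}\rceil$ steps. Choose $\hat\theta$ to minimize, within $1/T$, the distance from $P_{\hat\theta}$ to the empirical kernel.
\State Among the triples with $\hat\theta\in U$, select the first with the largest $y$. If there is none, act arbitrarily until time $T$.
\For{each batch of the selected rule}
\State Run $\pi_{J_1},\dots,\pi_{J_{n_0}}$ in turn, dividing the remaining steps of the batch according to its weights.
\State At the end time $t$, maximize over the closure of $U$ the likelihood of all transitions observed from $K$. Let $\hat g$ be the gain at the maximizer.
\State Pass the signal $(S_t-t\hat g)/\sqrt T$ to the rule and draw the next weights.
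\EndFor
\end{algorithmic}
\end{algorithm}

By Theorems \ref{thm_known} and \ref{thm_main}, the optimal regret for $\VaR_\lambda$ is $(q^\circ_\lambda-q_\lambda^*+o(1))\sqrt T$ almost everywhere. The next result says when the coefficient vanishes.

\begin{corollary}\label{col_gap}
At a generic $\theta$, we have $q_\lambda^*=q_\lambda^\circ$ if $\nabla g=0$ or $\kappa=1$. Otherwise $q^*_\lambda<q^\circ_\lambda$ for every $\lambda\in(0,1)$.
\end{corollary}

We now compute the clock in three models.

\begin{example}[A fair side bet]\label{ex_bet}
The state is $(e,f)\in\{-1,1\}\times\{-1,0,1\}$ and pays $e+\beta f$, where $\beta>0$ is known. At each step, $e$ is drawn afresh with unknown mean $\theta\in(-\frac12,\frac12)$. One action sets the next $f$ to $0$, and the other makes it an independent fair sign. Every class has gain $\theta$. If $\mu$ bets with frequency $\alpha$, then
\[
\sigma^2(\mu)=1-\theta^2+\beta^2\alpha,\qquad\Lambda(\mu)=\beta^2\alpha,\qquad V(\mu)=1-\theta^2 .
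\]
Hence $\tau=\smin$.
\end{example}

\begin{example}[Arms with a common mean]\label{ex_bandit}
The state is the latest reward, which takes finitely many values. The arms have laws of full support and a common mean, and are otherwise unknown. The available functions $k^\top\dot\ell$ are those whose covariance $c$ with the reward is the same on all arms. For variances $\sigma_i^2$ and frequencies $\alpha_i$, \eqref{eq_clock} becomes $\min_c\sum_i\alpha_i(\sigma_i^2-2c+c^2/\sigma_i^2)$, so that
\[
\Lambda(\mu)=\sum_i\alpha_i\sigma_i^2-\Big(\sum_i\alpha_i/\sigma_i^2\Big)^{-1}.
\]
This is the arithmetic mean of the variances minus their harmonic mean. Again $\tau=\smin$.
\end{example}

\begin{example}[Tabular MDPs]\label{ex_tabular}
Consider the kernels with positive entries and nonconstant $h$ for which $\{\Delta=0\}$ is a given set $K$. Choose a deterministic policy $J\subset K$. Its rows vary freely and determine $g$ and $h$. Each other row in $K$ must satisfy one nondegenerate linear equation, and the rows outside $K$ satisfy strict inequalities. These kernels therefore form an analytic manifold, whose charts satisfy both assumptions. A learner for the full tabular model is also a learner on each chart, so \eqref{eq_converse} holds almost everywhere on each such manifold. Since the rows of $J$ are free, some $k$ has $k^\top\dot\ell=h(x')-Ph(x,a)$ throughout $J$. Hence $\Lambda(\mu_J)=0$ for every optimal $J$.
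\end{example}

\section{Policy improvement}

In this section, we ask whether a learner can improve on an estimated stationary policy. Algorithm \ref{algo_stationary} is a version of the approach of \citet{yu2015} that uses one trajectory and optimizes globally. It needs no knowledge of the family.

\begin{algorithm}[H]
\caption{Estimated stationary policy}\label{algo_stationary}
\begin{algorithmic}[1]
\State \textbf{Input:} Horizon $T$ and a sign $\varsigma\in\{-1,1\}$.
\State Act uniformly at random for $\lceil T^{1/3}\rceil$ steps.
\State Compute the gain $\hat g_J$ and asymptotic standard deviation $\hat\sigma_J$ of each class of the empirical kernel.
\State Choose $J$ to maximize $\hat g_J+\varsigma T^{-1/12}\hat\sigma_J$, and follow $\pi_J$ until time $T$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem_plugin}
For every communicating kernel, Algorithm \ref{algo_stationary} gives $Z_T\Rightarrow\mathcal N(0,\smin^2)$ if $\varsigma=-1$, and $Z_T\Rightarrow\mathcal N(0,\smax^2)$ if $\varsigma=1$. Moreover, $\sup_T\PP(|Z_T|>y)\le Ce^{-cy^{1/3}}$ for some $c,C>0$ and all $y>0$.
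\end{lemma}

For $\lambda<1/2$, this algorithm is thus optimal in the sense of Theorem \ref{thm_main} exactly where $q_\lambda^*=\smin z_\lambda$.

\begin{theorem}\label{thm_stationary}
Let $\theta$ be generic with $\kappa>1$. Let $\lambda<1/2$, $z=-z_\lambda$ and $R=\Phi/\phi$.
\begin{enumerate}
\item[(a)] Suppose that $\Lambda(\mu)=0$ for every $\mu\in\cO$ with $\sigma^2(\mu)=\smin^2$. Then there is $\lambda_0(\theta)>0$ such that $q^*_\lambda=\smin z_\lambda$ for all $\lambda\le\lambda_0(\theta)$. If the condition fails, then $q_\lambda^*>\smin z_\lambda$ for all $\lambda$.
\item[(b)] If $\tau=\smin$ and $\kappa R(z/\kappa)\le R(z)$, then $q_\lambda^*=\smin z_\lambda$.
\item[(c)] In Example \ref{ex_bet}, if $\kappa^2>1+\frac2\pi R(z)^2$, then $q^*_\lambda>\smin z_\lambda$.
\end{enumerate}
\end{theorem}

The condition in (a) holds in Example \ref{ex_tabular} whenever the optimal policy of least variance is unique. It says that the learner's clock stands still under the safest policy. To find out whether it is behind target, the learner must first accept extra variance, and at small $\lambda$ this never pays.

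Part (b) applies to Examples \ref{ex_bet} and \ref{ex_bandit}. It covers $\kappa\le5.7$ at $\lambda=0.05$ and $\kappa\le27$ at $\lambda=0.01$. By (c), these numbers cannot be raised to $7.5$ and $30$. As $\lambda\to0$, the thresholds in (b) and (c) are both asymptotic to $\sqrt{2/\pi}/\phi(z)$.

We turn to other risk measures. A \emph{distortion} is a distribution function $w$ on $[0,1]$ with $w(u)+1-w(1-u)=O(u^c)$ as $u\to0$, for some $c>0$. Define
\[
U_w(S)=\int_{(0,1)}q_u(S)\,dw(u),\qquad\rho_w(S)=-U_w(S).
\]
The value-at-risk has $w(u)=\mathbf 1\{u\ge\lambda\}$, and the conditional value-at-risk has $w(u)=\min(u/\lambda,1)$. The coherent measures of this form are those with concave $w$.

\begin{theorem}\label{thm_distortion}
If $w$ is concave or convex, then Algorithm \ref{algo_stationary}, with $\varsigma=-1$ or $\varsigma=1$ respectively, has regret $o(\sqrt T)$ for $\rho_w$ at every communicating kernel. If $w$ is neither, there are $\beta,c>0$ such that every learner in Example \ref{ex_bet} satisfies
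\[
\limsup_{T\to\infty}\mathcal R_T(\theta)/\sqrt T\ge c\quad\text{for almost every }\theta .
\]
\end{theorem}

\section{Conclusion}

On the central-limit scale, not knowing the transition kernel amounts to observing one's own centered reward with a delay. This determines the optimal value-at-risk of a learner, and shows when the stationary approach of \citet{yu2015} cannot be improved. Our results are asymptotic: we give no rate for the $o(\sqrt T)$ terms and do not claim that the algorithms are computationally efficient. For distortions that are neither concave nor convex, we have found the exact optimal risk only in the case of the value-at-risk.

\appendix
\section{Appendix}

\subsection{Two facts on Brownian motion}

\textbf{(F1)} Let $\zeta$ be a bounded stopping time, and let $\zeta'\ge\zeta$ be $\cG_\zeta$-measurable. Then $\zeta'$ is a stopping time. By the strong Markov property, $B(\zeta')-B(\zeta)$ has law $\mathcal N(0,\zeta'-\zeta)$ given $\cG_\zeta$.

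\medskip\noindent
\textbf{(F2)} Let $Y$ be a continuous $(\cF_t)$-martingale with $Y_0=0$, let $m$ be an adapted allocation, and suppose that $\langle Y\rangle_t=\clk(m_t)$. Then there is a design with clock $\clk$ whose outcome has law $\mathcal N(Y_1,\sigma^2(m_1)-\clk(m_1))$ given $\cF_1$.

To see this, continue $Y$ after time $1$ with independent Brownian increments, take the usual augmentation, and put $\gamma_s=\inf\{t:\langle Y\rangle_t>s\}$. By the Dambis--Dubins--Schwarz theorem \citep[Theorem V.1.6]{revuz1999}, $B(s)=Y_{\gamma_s}$ is a Brownian motion for $\cG_s=\cF_{\gamma_s}$, and $Y_t=B(\langle Y\rangle_t)$. For $A\in\cF_t$ we have $A\cap\{\langle Y\rangle_t\le s\}=A\cap\{\gamma_s\ge t\}\in\cG_s$, which gives \eqref{eq_design}. The outcome is the value of $Y$ at time $1+\sigma^2(m_1)-\clk(m_1)$.

\subsection{Proof of Lemma \ref{lem_outcome}}
\begin{proof}
As an infimum of linear functions with nonnegative coefficients, $\Lambda$ is nondecreasing, homogeneous and upper semicontinuous. If $m'\to m$, then $m'\ge(1-o(1))m$, which gives lower semicontinuity. Taking $k=0$ gives $\Lambda\le\sigma^2$. For $\mu\in\cO$, the vector $b(\mu)=\nabla g$ lies in the range of $I(\mu)$, so $V(\mu)>0$ if and only if $\nabla g\ne0$. The claim on $\tau$ follows by compactness.

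(b) Put $\zeta_t=\sigma^2(m_t)-\tau^2t$. Since $V(m_t)\ge\tau^2t$, we have $\zeta_t\ge\Lambda(m_t)$, so $\zeta_t$ is a stopping time by (F1). It is nondecreasing in $t$ because $\tau\le\smin$. Hence $G_t=B(\zeta_t)$ is a martingale with the stated rate. The difference $Z-G_1=B(\zeta_1+\tau^2)-B(\zeta_1)$ is $\mathcal N(0,\tau^2)$ and independent of $\cG_{\zeta_1}$.

(a) For a design with clock $\sigma^2$, the process $B(\sigma^2(m_t))$ is a martingale with rate in $[\smin^2,\smax^2]$. Conversely, the bracket of such a martingale equals $\sigma^2(m_t)$ for an allocation that mixes a minimizer and a maximizer of $\sigma^2$, and (F2) applies.

Let $p(t,x)=\Psi^\circ((y-x)/\sqrt{1-t})$, which is $C^{1,2}$ for $t<1$. For $x>y$ we have $p_{xx}>0$ and $p_t+\frac12\smin^2p_{xx}=0$. For $x<y$ we have $p_{xx}<0$ and $p_t+\frac12\smax^2p_{xx}=0$. If $X$ has rate $v_t\in[\smin^2,\smax^2]$, then $\limsup_{t\to1}p(t,X_t)\le\mathbf 1\{X_1\le y\}$, and It\^o's formula gives
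\begin{equation}\label{eq_ito}
\PP(X_1\le y)\ge\Psi^\circ(y)+\frac12\E\int_0^1\big[(v_t-\smin^2)p_{xx}^++(\smax^2-v_t)p_{xx}^-\big](t,X_t)\,dt .
\end{equation}
The integrand is nonnegative. A time change of Brownian motion gives a martingale with rate $\smin^2$ above $y$ and $\smax^2$ below $y$. For it, $p(t,X_t)$ is a martingale, so $\PP(X_1<y)\le\Psi^\circ(y)$. Since $y$ is arbitrary and $\Psi^\circ$ is continuous, (a) follows.

(c) If $\nabla g=0$, then $\Lambda=\sigma^2$ along every allocation, and $\Psi^*=\Psi^\circ$. Otherwise $\tau>0$. By (b) and $\E G_1^2\le\smax^2$, the outcomes have densities that are uniformly bounded above, and uniformly bounded away from zero on each compact interval. Thus $\Psi^*$ is continuous and strictly increasing. Chebyshev's inequality gives its limits at $\pm\infty$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_limit}}
\begin{proof}
All of $P,g,h,\Delta,\dot\ell$ refer to the fixed parameter $\theta$. Let $m^T_t$ be the visit counts before time $\lfloor tT\rfloor$, divided by $T$, and let
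\[
M^T_t=\frac1{\sqrt T}\sum_{i<\lfloor tT\rfloor}\big(h(x_{i+1})-Ph(x_i,a_i)\big),\qquad
N^T_t=\frac1{\sqrt T}\sum_{i<\lfloor tT\rfloor}\dot\ell(x_i,a_i,x_{i+1}).
\]
With $D_n=\sum_{i<n}\Delta(x_i,a_i)$, every trajectory satisfies
\begin{equation}\label{eq_decomposition}
S_n-ng=\sqrt T\,M^T_{n/T}-D_n+h(x_0)-h(x_n).
\end{equation}
Under $\theta_T=\theta+\vartheta/\sqrt T$, with $\vartheta$ fixed, this gives
\begin{equation}\label{eq_local}
Z_T=M_1^T-\nabla g^\top\vartheta-D_T/\sqrt T+o(1).
\end{equation}
For part (a), take $\vartheta=0$ and omit the gradient term and the scores.

\emph{Step 1: removing suboptimal play.} Modify $\pi_T$ so that, once $D_n>T^{2/3}$, it uses only actions with $\Delta=0$. Under $\theta_T$, the variable $M_1^T$ is tight, being a martingale of bounded variance plus a bounded drift. On the event that the modification takes effect, \eqref{eq_local} shows that the original policy has $Z_T<y$, except on an event of probability $o(1)$. The modification therefore increases $\PP_{\theta_T}(Z_T<y)$ by at most $o(1)$. It does not depend on $\vartheta$ or $y$, so we may assume $D_T\le T^{2/3}+\max\Delta$.

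\emph{Step 2: the limit under $\theta$.} The pair $(M^T,N^T)$ is a martingale with jumps $O(T^{-1/2})$ and predictable brackets $\sigma^2(m^T_t)$, $b(m^T_t)$ and $I(m_t^T)$. By Burkholder's inequality, its moments are uniformly bounded, and $(M^T,N^T,m^T)$ is tight with continuous limits. Pass to a subsequence converging to $(M,N,m)$, with law $\PP_0$ and natural filtration $(\cF_t)$. By uniform integrability, $(M,N)$ is a martingale with
\[
\langle M\rangle_t=\sigma^2(m_t),\qquad\langle N,M\rangle_t=b(m_t),\qquad\langle N\rangle_t=I(m_t).
\]
For each state $x'$, the difference $\sum_am^T_t(x',a)-\sum_{x,a}m^T_t(x,a)P(x'|x,a)$ is $O(T^{-1/2})$ in $L^2$. So the increments of $m$ satisfy the balance equations. Also $\langle m_1,\Delta\rangle=0$ by Step 1. Hence $m$ is an allocation. Part (a) follows from (F2) with $Y=M$, from $D_T\ge0$, and from the portmanteau theorem.

\emph{Step 3: the limit under $\theta_T$.} By Taylor's formula and the martingale law of large numbers, the log-likelihood ratio of $\theta_T$ to $\theta$ is $\vartheta^\top N^T_1-\frac12\vartheta^\top I(m_1^T)\vartheta+o_P(1)$. The process
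\[
L_t(\vartheta)=\exp\big(\vartheta^\top N_t-\tfrac12\vartheta^\top I(m_t)\vartheta\big)
\]
is a martingale of mean one, since $\langle N\rangle$ is bounded. We use Le Cam's first and third lemmas \citep[Lemma 6.4 and Theorem 6.6]{vaart1998}: if a statistic and the likelihood ratio converge jointly, and the limiting ratio has mean one, then under the alternative the statistic converges to its limit law weighted by that ratio. Thus $(M^T,N^T,m^T)$ converges under $\theta_T$ to $L_1(\vartheta)\PP_0$. By Girsanov's theorem, under this law
\[
X_t=M_t-b(m_t)^\top\vartheta=M_t-t\nabla g^\top\vartheta
\]
is a martingale with bracket $\sigma^2(m_t)$. Let $\nu=\mathcal N(0,\varepsilon^{-1}\mathrm{Id})$ and $Q(d\omega,d\vartheta)=L_1(\vartheta)\PP_0(d\omega)\nu(d\vartheta)$. By \eqref{eq_local} and Fatou's lemma, the limit inferior in (b) is at least $Q(X_1<y)$.

\emph{Step 4: filtering.} Write $I_\varepsilon=I+\varepsilon\,\mathrm{Id}$. Under $Q$, the law of $\vartheta$ given $\cF_t$ is proportional to $L_t(\vartheta)\nu(d\vartheta)$. It is therefore normal, with covariance $I_\varepsilon(m_t)^{-1}$ and mean $I_\varepsilon(m_t)^{-1}N_t$. Hence $X_t$ is normal given $\cF_t$, with mean and variance
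\[
Y_t=M_t-b(m_t)^\top I_\varepsilon(m_t)^{-1}N_t,\qquad V_\varepsilon(m_t)=b(m_t)^\top I_\varepsilon(m_t)^{-1}b(m_t).
\]
Put $\Lambda_\varepsilon=\sigma^2-V_\varepsilon$. This is the minimum in \eqref{eq_clock} with $\varepsilon|k|^2$ added to the objective, so it is a clock. Under $Q$, both $X_t$ and $X_t^2-\sigma^2(m_t)$ are martingales for the filtration enlarged by $\vartheta$. Their conditional expectations given $\cF_t$ are $Y_t$ and $Y_t^2-\Lambda_\varepsilon(m_t)$, which are thus $(\cF_t)$-martingales. So $\langle Y\rangle_t=\Lambda_\varepsilon(m_t)$. By (F2), $X_1$ has the law of an outcome $Z'$ with clock $\Lambda_\varepsilon$.

\emph{Step 5: removing the prior.} As $\varepsilon\downarrow0$, we have $\Lambda_\varepsilon\downarrow\Lambda$. By Dini's theorem, $\eta=\sup_{\|m\|_1\le1}(\Lambda_\varepsilon-\Lambda)(m)$ tends to zero. In the design just obtained, replace $B(s)$ by $B(s+\eta)-B(\eta)$ and $\cG_s$ by $\cG_{s+\eta}$. Since $\Lambda(m_t)+\eta\ge\Lambda_\varepsilon(m_t)$, (F1) shows that the result is a design with clock $\Lambda$. Its outcome is $Z=B(\sigma^2(m_1)+\eta)-B(\eta)$, and $\E(Z-Z')^2\le4\eta$. Choose $\varepsilon$ so that $4\eta\le\delta^3$. Chebyshev's inequality gives $\PP(Z'<y)\ge\PP(Z\le y-\delta)-\delta$.
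\end{proof}

\subsection{Proof of Lemma \ref{lem_batch}}
\begin{proof}
Take a design with clock $\clk$, and let $\mu^0=n_0^{-1}\sum_i\mu_{J_i}$. Define
\[
\tilde m_j=\frac{n_0}n\mu^0+m_{(j-n_0)/n},\qquad n_0\le j\le n .
\]
By (F1), $\clk(\tilde m_j)$ is a stopping time. Every $\mu\in\cO$ satisfies $\mu\le n_0\mu^0$, so $\tilde m_j\ge m_{(j+1-n_0)/n}$. Since $\clk$ is nondecreasing, the next value $\tilde m_{j+1}$ is already $\cG_{\clk(\tilde m_j)}$-measurable. By (F1) again, the pairs $(B(\clk(\tilde m_j)),\tilde m_j)$ form a controlled chain with transitions
\[
m'=m+\mu(\alpha)/n,\qquad y'=y+\sqrt{\clk(m')-\clk(m)}\;\xi ,
\]
where $\xi$ is standard normal and independent of the past and of the action. The outcome $B(\sigma^2(\tilde m_n))$ differs from the original one by at most $n_0\smax^2/n$ in mean square, because the two stopping times differ by at most that amount.

Consider the dynamic program for this chain with terminal cost $\E f(y+\sqrt{\sigma^2(m)-\clk(m)}\,\xi)$. By the previous paragraph, its value is at most $\E f(Z)+O(n^{-1/2})$. By backward induction, its action-value functions $Q_j(y,m,\alpha)$ are bounded, Lipschitz in $y$, and uniformly continuous. Draw $\alpha$ from the simplex with density proportional to $\exp(-\gamma Q_j(y,m,\alpha))$. This defines a batch rule. Its expected loss against the best action tends to zero as $\gamma\to\infty$, uniformly in the state. Letting $\gamma\to\infty$ and then $n\to\infty$ proves the lemma.
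\end{proof}

\subsection{Proof of Lemma \ref{lem_run}}
\begin{proof}
By the constant rank theorem, there are coordinates $(\psi,\chi)$ near $\theta$ in which the rows in $K$ depend only on $\psi$, through an injective immersion. Let $U$ be a small box in these coordinates, with the same optimal classes throughout its closure. The gain depends only on $\psi$. We compute $I$, $b$ and $N^T$ from the scores in $\psi$ of the transitions from $K$. This does not change $\Lambda$, and $I(m)$ is now invertible from the end of the first batch onward. Hence $\Lambda$ and $\sigma^2$ at the ends of the batches are jointly continuous in $\theta'$ and the weights. Together with the continuity of the rule, this gives the continuity of the outcome law.

Fix the true parameter $\theta'\in U$. The initial exploration and the passages between classes take $o_P(\sqrt T)$ steps, so $D_T=o_P(\sqrt T)$. Given the weights of a batch and its initial state, its visit frequencies converge to $\mu(\alpha)$. By the martingale central limit theorem, the increment of $(M^T,N^T)$ over the batch converges to a centered normal vector whose covariances are the increments of $\sigma^2(m)$, $b(m)$ and $I(m)$.

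The first batch visits every pair of $K$ a positive fraction of the time. By injectivity and compactness, the maximum likelihood estimate $\hat\psi$ is consistent. Expanding the likelihood equation at the end of a batch gives $\sqrt T(\hat\psi-\psi)=I(m)^{-1}N^T+o_P(1)$. By \eqref{eq_decomposition} and $b(m_t)=t\nabla g$, the signal is
\[
M^T-b(m)^\top I(m)^{-1}N^T+o_P(1).
\]
If the rank is zero, the gain is constant on $U$ and the second term is absent. Since the rule is continuous, induction over the batches gives joint convergence to the system with exactly normal increments and signals $Y_j=M_j-b(m_j)^\top I(m_j)^{-1}N_j$. Here the index $j$ stands for time $j/n$.

We claim that in this system $N_j$ has law $\mathcal N(0,I(m_j))$ given all signals and weights up to time $j/n$. The claim is trivial at time zero, where we put $Y=0$. Suppose it holds at the start of a batch, with values $m,Y,N$, and denote the values at the end by primes. Condition on the past signals and weights, and on the new weights, which are drawn using only these. Then $(M'-Y,N')$ is centered normal, with
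\[
\Var(M'-Y)=V(m)+\sigma^2(m'-m),\quad\Cov(N',M'-Y)=b(m'),\quad\Cov(N')=I(m').
\]
So $Y'-Y$ is the residual in the regression of $M'-Y$ on $N'$. It is independent of $N'$, which proves the claim at the end of the batch. It is centered normal with variance
\[
V(m)+\sigma^2(m'-m)-V(m')=\Lambda(m')-\Lambda(m).
\]
The signals therefore evolve as $B(\Lambda(m_j))$. By the claim, $M_n$ has law $\mathcal N(Y_n,V(m_n))$ given all signals and weights. So $M_n$, which is the limit of $Z_T$, has the law of the outcome. If the true gain is used, then $Y_j=M_j$, and the clock is $\sigma^2$.
\end{proof}

\subsection{Proof of Theorems \ref{thm_known} and \ref{thm_main}}
\begin{proof}
We first prove \eqref{eq_converse}. For rational $y$ and an integer $T_0$, let $E$ be the set of parameters at which $\PP(Z_T<y)\le\lambda$ for all $T\ge T_0$. Let $\theta$ be a generic density point of $E$. For the law $\nu$ of Lemma \ref{lem_limit}(b), we have $\nu\{\vartheta:\theta+\vartheta/\sqrt T\in E\}\to1$. The lemma then gives $\Psi^*(y-\delta)-\delta\le\lambda$ for every $\delta>0$, so $y\le q^*_\lambda(\theta)$. Almost every point of $E$ is a generic density point, and there are countably many sets $E$. Hence $\liminf_Tq_\lambda(Z_T)\le q^*_\lambda(\theta)$ almost everywhere.

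We next prove \eqref{eq_direct}. Let $\theta$ be generic, and let $y<y'<q_\lambda^*(\theta)$ with $y$ rational. Choose a Lipschitz $f$ with $\mathbf 1_{(-\infty,y]}\le f\le\mathbf 1_{(-\infty,y']}$. Some design has $\E f(Z)<\lambda$, and by Lemma \ref{lem_batch} so does some batch rule. By Lemma \ref{lem_run}, the inequality persists on a neighborhood $U$. Running the rule gives, for every $\theta'\in U$,
\begin{equation}\label{eq_sandwich}
y\le\liminf_Tq_\lambda(Z_T)\le\limsup_Tq_\lambda(Z_T)\le q^*_\lambda(\theta').
\end{equation}
The last inequality holds because the limit is an outcome with clock $\Lambda$. For each rational $y$, countably many such $U$ cover the generic parameters with $q^*_\lambda>y$. Enumerate all the resulting triples. Let $y_n(\theta)$ be the largest level among the first $n$ triples whose neighborhood contains $\theta$. Then $y_n\uparrow q^*_\lambda$ on the generic set.

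Run Algorithm \ref{algo_learner} with the first $n$ triples. The estimate $\hat\theta$ is consistent by Assumption \ref{asu_family}. Off the boundaries of the neighborhoods, the selected triple is therefore a fixed one with probability tending to one. So \eqref{eq_sandwich} holds with $y=y_n$ at almost every parameter where $y_n$ is defined.

Fix a probability measure on $\Theta$ equivalent to Lebesgue measure. Choose $T_n\uparrow\infty$ so that the set of parameters where $y_n$ is defined, but $q_\lambda(Z_T)\notin[y_n-1/n,q^*_\lambda+1/n]$ for some $T\ge T_n$, has measure at most $2^{-n}$. Use the first $n$ triples when $T_n\le T<T_{n+1}$. The Borel--Cantelli lemma gives $q_\lambda(Z_T)\to q_\lambda^*$ almost everywhere.

Finally, let the kernel be known. Lemmas \ref{lem_outcome}(a) and \ref{lem_limit}(a) give $\limsup_Tq_\lambda(Z_T)\le q^\circ_\lambda$ for any policies. The argument for \eqref{eq_sandwich}, with clock $\sigma^2$ and the true gain, attains every $y<q_\lambda^\circ$. This proves Theorem \ref{thm_known}.
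\end{proof}

\subsection{Proof of Corollary \ref{col_gap}}
\begin{proof}
If $\nabla g=0$, the clocks agree. If $\kappa=1$, every outcome is $B(\smin^2)$. Suppose that $\tau>0$ and $\kappa>1$, and fix $y$. By Lemma \ref{lem_outcome}(b), an outcome has the law of $X_1$, where $X=G+\tau W$ and $W$ is a Brownian motion independent of $G$. The rate $v_t\in[\smin^2,\smax^2]$ of $X$ is determined by $G$.

For $t\in[\frac14,\frac12]$, the event $|G_t|\le2\smax$ has probability at least $\frac34$. On it, the conditional expectations of $p_{xx}^+(t,X_t)$ and $p_{xx}^-(t,X_t)$ given $G$ are both at least some $c>0$, which depends on neither $t$ nor the design. Then \eqref{eq_ito} gives
\[
\Psi^*(y)\ge\Psi^\circ(y)+\tfrac3{32}c(\smax^2-\smin^2).
\]
Taking $y=q^\circ_\lambda$ proves $q^*_\lambda<q^\circ_\lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{lem_plugin}}
\begin{proof}
Uniform exploration gives an irreducible chain. By Azuma's inequality, for any $\delta>0$ the empirical kernel has the correct support and is within $\delta T^{-1/12}$ of $P$, except with probability $Ce^{-cT^{1/6}}$. The gain of a class is locally Lipschitz in the kernel, and its variance is continuous. Hence, for small $\delta$ and large $T$, on this event the algorithm selects an optimal class of least or greatest variance, according to $\varsigma$. The class is reached within $T^{1/3}$ further steps, except with probability $Ce^{-cT^{1/3}}$. Now \eqref{eq_decomposition} and the martingale central limit theorem give the limit. Azuma's inequality gives $\PP(|Z_T|>y)\le Ce^{-cy^2}+Ce^{-cT^{1/6}}$. Since $|Z_T|\le C\sqrt T$, the tail bound follows.
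\end{proof}

\subsection{Proof of Theorem \ref{thm_stationary}}
\begin{proof}
Scale so that $\smin=1$, and put $y=-z$. A constant design of least variance has $\PP(Z\le y)=\lambda$. So $q_\lambda^*=-z$ if no design has a smaller probability, and $q^*_\lambda>-z$ otherwise.

\emph{A comparison.} For $\varrho>1$, put
\[
c=\frac{\varrho\,\phi(z)}{\phi(z/\varrho)},\qquad A=\lambda-c\,\Phi(-z/\varrho),\qquad H=A+c\,\mathbf 1\{B(\varrho^2)\le y\}.
\]
Then $\E H=\lambda$. We have
\begin{equation}\label{eq_tangent}
\Phi(-u)\ge A+c\,\Phi(-u/\varrho)\qquad\text{for all }u\ge0 .
\end{equation}
Indeed, equality holds at $u=z$. The derivative of the difference is $-\phi(u)+(c/\varrho)\phi(u/\varrho)$, which has the sign of $u-z$ because $\phi(u/\varrho)/\phi(u)$ is increasing. Letting $u\to\infty$ shows that $A\le0$.

Suppose that $\tau>0$ and
\begin{equation}\label{eq_condition}
V(\mu)\ge1-\Lambda(\mu)/\varrho^2\qquad\text{for all }\mu\in\cO .
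\end{equation}
Take any design, and write $\zeta=\Lambda(m_1)$, $V=V(m_1)$ and $x=B(\zeta)$. On $\{\zeta<\varrho^2\}$, (F1) gives
\[
p_1\triangleq\PP(Z\le y\,|\,\cG_\zeta)=\Phi\Big(\frac{y-x}{\sqrt V}\Big),\qquad
p_2\triangleq\E[H\,|\,\cG_\zeta]=A+c\,\Phi\Big(\frac{y-x}{\sqrt{\varrho^2-\zeta}}\Big).
\]
By \eqref{eq_condition}, $\sqrt{\varrho^2-\zeta}\le\varrho\sqrt V$. So if $x\ge y$, then \eqref{eq_tangent} with $u=(x-y)/\sqrt V$ gives $p_1\ge p_2$.

\emph{Part (b).} Take $\varrho=\kappa$. Since $V\ge1$, condition \eqref{eq_condition} holds. Since $\zeta+V\le\kappa^2$, we always have $\zeta<\varrho^2$, and for $x<y$ we have $p_2\le A+cp_1$. The hypothesis $\kappa R(z/\kappa)\le R(z)$ is equivalent to $A+c\le1$. Together with $A\le0$, it gives $A+cp_1\le p_1$. Thus $p_1\ge p_2$ in all cases, and $\PP(Z\le y)\ge\E H=\lambda$.

\emph{Part (a).} Suppose that $\Lambda$ vanishes on the face of $\cO$ where $\sigma^2=1$. There $V=1$, so $\nabla g\ne0$ and $\tau>0$. Take a minimizer $k$ of \eqref{eq_clock} at a relative interior point of this face. With $k$ fixed, the sum in \eqref{eq_clock} is a nonnegative linear function of $\mu$ that dominates $\Lambda$ and vanishes on the face. Comparing it with $\sigma^2-1$ at the vertices of $\cO$ gives $\Lambda\le C(\sigma^2-1)$ on $\cO$. Condition \eqref{eq_condition} reads $\sigma^2-1\ge(1-\varrho^{-2})\Lambda$, so it holds for some $\varrho>1$ that does not depend on $\lambda$.

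As $\lambda\to0$, we have $c\to0$. Take $\lambda$ so small that
\[
c\le p_0\triangleq\Phi(-1)\frac{\tau^2}{\tau^2+\kappa^2}.
\]
On $\{\zeta<\varrho^2\}$, the case $x\ge y$ was treated above, and for $x<y$ we have $p_1\ge\frac12\ge c\ge p_2$. On $\{\zeta\ge\varrho^2\}$, condition on $\cG_{\varrho^2}$. If $B(\varrho^2)>y$, then $H\le0$. Suppose that $B(\varrho^2)\le y$. The increment $B(\zeta)-B(\varrho^2)$ has mean zero and variance at most $\kappa^2$. By Cantelli's inequality, it is less than $\tau$ with probability at least $\tau^2/(\tau^2+\kappa^2)$. In that event $x<y+\tau$, and $p_1\ge\Phi(-1)$ because $V\ge\tau^2$. Hence $\PP(Z\le y\,|\,\cG_{\varrho^2})\ge p_0\ge H$. Taking expectations over the two events gives $\PP(Z\le y)\ge\lambda$.

Conversely, suppose that $\sigma^2(\mu)=1$ and $\Lambda(\mu)>0$ for some $\mu\in\cO$. Use $\mu$ until time $\frac12$. If $B(\Lambda(\mu)/2)<y$, switch to a class of greatest variance, and otherwise keep $\mu$. The switch occurs with positive probability. It increases the variance of a conditionally normal outcome whose mean is below $y$, so $\PP(Z\le y)<\lambda$.

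\emph{Part (c).} Here $V=1$, and betting advances the clock at rate $\eta=\kappa^2-1$. Bet until $B$ reaches a level $a>0$ or the horizon ends. The level is missed with probability $p=2\Phi(a/\sqrt\eta)-1$. Therefore
\[
\PP(Z\le y)\le p+(1-p)\Phi(-z-a)=\lambda+a\Big(\Phi(z)\sqrt{\frac2{\pi\eta}}-\phi(z)\Big)+O(a^2).
\]
The coefficient of $a$ is negative when $\eta>\frac2\pi R(z)^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_distortion}}
\begin{proof}
Write $\Gamma_0=\int z_u\,dw(u)$ for the value of $U_w$ at the standard normal law.

\emph{Concave or convex $w$.} Take any policies, and a subsequence as in Lemma \ref{lem_limit}(a). Then $\limsup q_u(Z_T)\le q_u(Z)$ for every $u$. By \eqref{eq_decomposition} and Azuma's inequality, $q_u(Z_T)\le C+C\sqrt{\log(1/(1-u))}$. Fatou's lemma gives $\limsup U_w(Z_T)\le U_w(Z)$.

The outcome $Z$ is Brownian motion at a stopping time in $[\smin^2,\smax^2]$. By optional sampling, its law lies between $\mathcal N(0,\smin^2)$ and $\mathcal N(0,\smax^2)$ in the convex order. The integrals $\int_0^uq_s\,ds$ decrease in this order, with equality at $u=1$. Hence $U_w(Z)\le\smin\Gamma_0$ for concave $w$, and $U_w(Z)\le\smax\Gamma_0$ for convex $w$. Algorithm \ref{algo_stationary} attains these values, by Lemma \ref{lem_plugin} and dominated convergence.

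\medskip
Now let $w$ be neither concave nor convex, and consider Example \ref{ex_bet}. At a fixed $\theta$, we divide the rewards by $\sqrt{1-\theta^2}$. Then $\smin=\tau=1$ and $\smax^2=1+\eta$, where $\eta\in[\beta^2,\frac43\beta^2]$. We compare the known and unknown cases to first order in $\eta$.

\emph{Step 1: linearization.} Let $F$ be the distribution function of $X_1$, where $X$ has rate in $[1,1+\eta]$ and $\eta\le\frac12$. Lemma \ref{lem_outcome}(a), applied to $X$ and $-X$, gives $\Psi^\circ(y)\le F(y)\le1-\Psi^\circ(-y)$. The formula for $\Psi^\circ$ then yields
\begin{equation}\label{eq_close}
|F(y)-\Phi(y)|\le C\eta e^{-y^2/8},\qquad|q_u(F)-z_u|\le C\eta(1+|z_u|).
\end{equation}
Apply the first bound, after scaling, to the increment of $X$ over $[1-\eta,1]$ given the past. It gives
\[
\Big|F(y)-\E\,\Phi\Big(\frac{y-X_{1-\eta}}{\sqrt\eta}\Big)\Big|\le C\eta\,\E e^{-(y-X_{1-\eta})^2/(8\eta)}\le C\eta^{3/2}.
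\]
The last step holds because the integrand has total variation $2$, and the distribution function of $X_{1-\eta}$ is within $C\eta$ of $\Phi$. Next apply It\^o's formula to $\Phi((y-X_t)/\sqrt{1-t})$. It shows that the derivative in $y$ of $\E\Phi((y-X_{1-\eta})/\sqrt\eta)-\Phi(y)$ is bounded by $C\eta\int_0^{1-\eta}(1-t)^{-3/2}dt\le C\sqrt\eta$. So $F-\Phi$ varies by $O(\eta^{3/2})$ over intervals of length $O(\eta)$. With \eqref{eq_close}, this gives
\[
q_u(F)=z_u+\frac{u-F(z_u)}{\phi(z_u)}+O_\alpha(\eta^{3/2}),\qquad u\in[\alpha,1-\alpha],
\]
for each fixed $\alpha>0$, uniformly in $X$. Define the affine functional
\[
L(F)=\int_{[\alpha,1-\alpha]}\frac{u-F(z_u)}{\phi(z_u)}\,dw(u).
\]
Using \eqref{eq_close} for the remaining $u$, we obtain
\begin{equation}\label{eq_linear}
U_w(F)\le\Gamma_0+L(F)+\mathrm{err}.
\end{equation}
Here and below, $\mathrm{err}$ denotes a bound $\eta\,\omega(\alpha)+C_\alpha\eta^{3/2}$, with $\omega(\alpha)\to0$ as $\alpha\to0$.

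\emph{Step 2: learners.} For rational $a$ and an integer $T_0$, let $E$ be the set of parameters at which $U_w(Z_T)\ge a$ for all $T\ge T_0$. Let $\theta$ be a density point of $E$, and rescale $a$ together with the rewards. Take $\nu$ and the sequence of horizons from Lemma \ref{lem_limit}(b). Let $F_{T,\vartheta}$ be the law of $Z_T$ under $\theta+\vartheta/\sqrt T$.

Up to $O(T^{-1/2})$, the variable $Z_T$ is a sum of martingale differences of size $O(T^{-1/2})$, with conditional variances in $[1-o(1),1+\eta+o(1)]/T$. So for fixed $\vartheta$, every limit point $F$ of $F_{T,\vartheta}$ is of the form in Step 1. Along a convergent subsequence, $\limsup U_w(F_{T,\vartheta})\le U_w(F)$ as above, and $\liminf L(F_{T,\vartheta})\ge L(F)$ by the portmanteau theorem. Both functionals are uniformly bounded on these laws. Hence \eqref{eq_linear} and Fatou's lemma give
\[
a\le\Gamma_0+\limsup_T\int L(F_{T,\vartheta})\,\nu(d\vartheta)+\mathrm{err}.
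\]
By Lemmas \ref{lem_limit}(b) and \ref{lem_outcome}(b), the limit superior is at most $L(\bar F)+C_\alpha\delta$, where $\bar F(y)=\E\Phi(y-G_1)$ and $G$ has rate in $[0,\eta]$. Taylor's formula gives
\[
\bar F(y)=\Phi(y)-\tfrac12y\phi(y)\E G_1^2+O(\eta^{3/2}),\qquad0\le\E G_1^2\le\eta .
\]
Thus $L(\bar F)\le\frac\eta2\Gamma_0^++\mathrm{err}$. Let $\delta\to0$, and use the density theorem for each of the countably many sets $E$. Since $\alpha$ is arbitrary, every learner satisfies, for almost every $\theta$,
\begin{equation}\label{eq_learner}
\liminf_TU_w(Z_T)\le\Gamma_0+\tfrac\eta2\Gamma_0^++o(\eta),
\end{equation}
where the $o(\eta)$ term depends only on $w$.

\emph{Step 3: a sign change.} Let $\phi_s$ be the density of $\mathcal N(0,s)$. For $t\in[\frac12,1)$, define
\[
f_t(x)=\int\frac{\phi_{1-t}(z_u-x)}{\phi(z_u)}\,dw(u).
\]
The integrand and its derivatives in $x$ are bounded in $u$, locally uniformly in $x$, so $f_t$ is smooth. As $t\to1$, the measures $f_t(x)dx$ converge vaguely to the image of $dw(u)/\phi(z_u)$ under $u\mapsto z_u$. If every $f_t$ were monotone, the limit would have a monotone density $f$. Then $dw(u)=f(z_u)du$, and $w$ would be concave or convex. So we can fix $t$ such that $f_t'$ takes both signs.

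Let $W$ be a standard Brownian motion. Conditioning on $W_1$ shows that $\E|\phi'_{1-t}(z-W_t)|\le C(1+|z|)\phi(z)$. Fubini's theorem therefore gives $\E f_t'(W_t)=\Gamma_0$.

\emph{Step 4: a known kernel.} A controller who knows $\theta$ observes the centered and scaled sum of the variables $e$, which converges to $W$. If $\Gamma_0\le0$, let it bet only after time $tT$, and only if this sum at time $tT$ lies in a fixed interval where $f_t'>0$. If $\Gamma_0>0$, let it bet throughout, except that it stops at time $tT$ if the sum lies in a fixed interval where $f_t'<0$. In both cases, the limiting fraction $A$ of bets is a function of $W_t$, and
\[
\E[Af_t'(W_t)]=\Gamma_0^++c_0
\]
for some $c_0>0$ that depends only on $w$. The law of $Z_T$ converges to
\[
F_\eta(y)=\E\,\Phi\Big(\frac{y-W_t}{\sqrt{1-t+\eta A}}\Big).
\]
This law has a positive density, and Azuma's inequality gives $U_w(Z_T)\to U_w(F_\eta)$. We have $F_0=\Phi$, and implicit differentiation gives
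\[
\frac{d}{d\eta}q_u(F_\eta)\Big|_{\eta=0}=-\frac{\E[A\,\phi_{1-t}'(z_u-W_t)]}{2\phi(z_u)} .
\]
By \eqref{eq_close} and dominated convergence, $U_w(F_\eta)=\Gamma_0+\frac\eta2(\Gamma_0^++c_0)+o(\eta)$. For small $\beta$, this exceeds the right side of \eqref{eq_learner} by at least $c_0\eta/4$. Undoing the scaling proves the theorem with $c=c_0\beta^2/4$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Adusumilli(2025)]{adusumilli2025} K.~Adusumilli. Risk and optimal policies in bandit experiments. \emph{Econometrica}, 93, 2025.

\bibitem[Alipour-Vaezi et~al.(2026)]{alipour2026} M.~Alipour-Vaezi, H.~Zhong, and S.~Khodadadian. Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227, 2026.

\bibitem[Boone(2025)]{boone2025} V.~Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.

\bibitem[Brown et~al.(1975)]{brown1975} R.~L. Brown, J.~Durbin, and J.~M. Evans. Techniques for testing the constancy of regression relationships over time. \emph{Journal of the Royal Statistical Society B}, 37, 1975.

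\bibitem[Burnetas and Katehakis(1997)]{burnetas1997} A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for Markov decision processes. \emph{Mathematics of Operations Research}, 22, 1997.

\bibitem[Chen et~al.(2023)]{chen2023} Z.~Chen, L.~G. Epstein, and G.~Zhang. A central limit theorem, loss aversion and multi-armed bandits. \emph{Journal of Economic Theory}, 209, 2023.

\bibitem[Fan and Glynn(2021)]{fan2021} L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

\bibitem[Hirano and Porter(2023)]{hirano2023} K.~Hirano and J.~R. Porter. Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117, 2023.

\bibitem[Hu et~al.(2006)]{hu2006} F.~Hu, W.~F. Rosenberger, and L.-X. Zhang. Asymptotically best response-adaptive randomization procedures. \emph{Journal of Statistical Planning and Inference}, 136, 2006.

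\bibitem[Khmaladze(1981)]{khmaladze1981} E.~V. Khmaladze. Martingale approach in the theory of goodness-of-fit tests. \emph{Theory of Probability and Its Applications}, 26, 1981.

\bibitem[Mandl(1971)]{mandl1971} P.~Mandl. On the variance in controlled Markov chains. \emph{Kybernetika}, 7, 1971.

\bibitem[Mandl(1974)]{mandl1974} P.~Mandl. Estimation and control in Markov chains. \emph{Advances in Applied Probability}, 6, 1974.

\bibitem[McNamara(1983)]{mcnamara1983} J.~M. McNamara. Optimal control of the diffusion coefficient of a simple diffusion process. \emph{Mathematics of Operations Research}, 8, 1983.

\bibitem[Peng and Zhou(2020)]{peng2020} S.~Peng and Q.~Zhou. A hypothesis-testing perspective on the $G$-normal distribution theory. \emph{Statistics and Probability Letters}, 156, 2020.

\bibitem[Puterman(1994)]{puterman1994} M.~L. Puterman. \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

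\bibitem[Revuz and Yor(1999)]{revuz1999} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem[Sani et~al.(2012)]{sani2012} A.~Sani, A.~Lazaric, and R.~Munos. Risk-aversion in multi-armed bandits. In \emph{Advances in Neural Information Processing Systems}, 2012.

\bibitem[Sayedana et~al.(2024)]{sayedana2024} B.~Sayedana, P.~E. Caines, and A.~Mahajan. Concentration of cumulative reward in Markov decision processes. arXiv:2411.18551, 2024.

\bibitem[Vakili and Zhao(2015)]{vakili2015} S.~Vakili and Q.~Zhao. Mean-variance and value at risk in multi-armed bandit problems. In \emph{Allerton Conference on Communication, Control, and Computing}, 2015.

\bibitem[Vakili et~al.(2018)]{vakili2018} S.~Vakili, A.~Boukouvalas, and Q.~Zhao. Decision variance in online learning. arXiv:1807.09089, 2018.

\bibitem[van~der Vaart(1998)]{vaart1998} A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

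\bibitem[Wang et~al.(2023)]{wang2023} K.~Wang, N.~Kallus, and W.~Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. In \emph{International Conference on Machine Learning}, 2023.

\bibitem[Xu and Mannor(2011)]{xu2011} H.~Xu and S.~Mannor. Probabilistic goal Markov decision processes. In \emph{International Joint Conference on Artificial Intelligence}, 2011.

\bibitem[Yu et~al.(2015)]{yu2015} P.~Yu, J.~Y. Yu, and H.~Xu. Central-limit approach to risk-aware Markov decision processes. arXiv:1512.00583, 2015.
\end{thebibliography}

\end{document}
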